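# Per-Sequence Normalization as a Source of Spurious Koopman Invariants in Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) cluster time series, and this has been attributed to Koopman invariants that indicate the dynamical regime. In the experiments behind that explanation, each sequence is standardized before its context and target windows are cut. We determine what this step alone makes predictable. Let $n$ be the window length and $\Delta\ge3$ the horizon. For data with a positive density, a nonconstant encoder with zero loss exists if and only if $\Delta$ divides $n$, as it does in those experiments. We classify these encoders. They include perfect clusterings that are independent of the regime. For general $n$, let $\theta$ be the fractional part of $n/\Delta$. On standardized Gaussian white noise, the least loss per unit variance, over all encoders and nonexpansive predictors, has order $\theta(1-\theta)(\Delta/n)^4$. Without standardization it is at least $\lceil n/\Delta\rceil^{-2}$. The sharp constant is $4\pi^2$ for orthogonal predictors and $8\pi^2$ for the identity. A distribution-free version covers min–max, median and rank normalization.

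## 1 Introduction

Self-supervised learning obtains representations from a pretext task, and every step in the construction of that task can affect what is learned. A JEPA predicts the embedding of a target window from the embedding of a context window. Ruiz-Morales et al. (2025) observed that such embeddings cluster by dynamical regime. They explained this by showing that indicators of disjointly supported regimes are Koopman invariants, which have zero loss under an identity predictor.

Their experiments contain a step that their theory omits. Each sequence of 1024 samples is standardized before being cut into two windows of length 768, shifted by 256. A standardized sequence has a known sum and sum of squares, so the context determines two statistics of the samples it has not seen. It is not obvious that a JEPA can exploit this. Its encoder is shared, so anything it reads from the context must itself be predicted in the target. Which features does normalization make self-predictable, and how well can a JEPA predict normalized noise?

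Leakage through normalization is a known hazard in forecasting (Hewamalage et al. 2022; see also Vilhes et al. 2026), and detrending can produce spurious periodicity (Nelson and Kang 1981). For JEPAs, Sobal et al. (2022) and Gulati and Nemenman (2026) show that slow nuisance variables can displace the signal. Xu (2026) and Chen (2026) construct data models with undesirable global optima. On the positive side, Klindt et al. (2026) prove identifiability in Gaussian worlds, and Simethy et al. (2026) show that phase codes are optimal for a unitary predictor on noiseless oscillations. These JEPA results concern structure built into the data model. Here the raw samples may be independent, and we find the optimal loss over all encoders. To our knowledge, neither the divisibility criterion nor the loss law has appeared before.

Our contributions are threefold:

1. We classify all zero-loss solutions on standardized noisy data, for arbitrary predictors.
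2. We determine the least loss on normalized noise up to absolute constants, uniformly in the window length, horizon and latent dimension.
3. We find the sharp asymptotic constants for linear and identity predictors.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to the original benchmark, Section 5 discusses their scope, and Section 6 concludes. Appendix A contains the detailed proofs.

## 2 Theoretical Framework

### 2.1 JEPA Model and Idealized Loss

Let $1\le\Delta\le n$ and $N=n+\Delta$. Write

$$N=q\Delta+\rho,\quad 0\le\rho<\Delta,\qquad \theta=\frac{\rho}{\Delta},\qquad \Lambda=\frac{\theta(1-\theta)}{q^4}.$$

Thus $q=\lfloor n/\Delta\rfloor+1\ge2$. A raw sequence $s\in\mathbb R^N$ is normalized to $y\in\mathbb R^N$. *Standardization* subtracts the sample mean and divides by the sample standard deviation, which places $y$ on the sphere

$$\mathbb S=\Big\{y:\ \sum_i y_i=0,\ \sum_i y_i^2=N\Big\}.$$

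Standardized Gaussian white noise is uniform on $\mathbb S$.

The context is $x=(y_1,\dots,y_n)$ and the target is $x'=(y_{\Delta+1},\dots,y_N)$. For a measurable encoder $f:\mathbb R^n\to\mathbb R^k$ and predictor $g:\mathbb R^k\to\mathbb R^k$, the idealized loss of Ruiz-Morales et al. is

$$L(f,g)=\mathbb E\|g(f(x))-f(x')\|^2 .$$

We write $L(f,M)$ when $g(z)=Mz$. Constant encoders have zero loss, so for square-integrable $f$ we compare the loss with

$$V(f)=\mathbb E\|f(x)-\mathbb Ef(x)\|^2\quad\text{or}\quad V_{\rm ord}(f)=\mathbb E\big\|f(x)-\mathbb E[f(x)\mid \mathrm{hist}(y)]\big\|^2 .$$

Here $\mathrm{hist}(y)$ is the multiset of values of $y$, so $V_{\rm ord}$ is the variance due to their order. An encoder is *whitened* if $f(x)$ has mean zero and covariance $I_k$.

### 2.2 Koopman Operator

The Koopman operator is $(\mathcal K\psi)(x)=\mathbb E[\psi(x')\mid x]$.

Call $H=\{n+1,\dots,N\}$ the *hidden block*, and call the residue classes modulo $\Delta$ in $[N]=\{1,\dots,N\}$ *strands*. There are $\Delta-\rho$ short strands of length $q$ and $\rho$ long strands of length $q+1$. Their last points form $H$. Let $j(i)=\lceil i/\Delta\rceil$ be the rank of $i$ in its strand, and let $q_i$ be the length of that strand.

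On standardized continuous i.i.d. noise, every root $\nu\notin\{0,1\}$ of

$$\nu^{q+1}=(1-\theta)\nu+\theta$$

is an eigenvalue of $\mathcal K$. To see this, take $\psi(x)=\sum_{i\le n}(\nu^{-j(i)}-1)y_i$. Since $\sum_i y_i=0$,

$$\psi(x)=\sum_{i\le n}\nu^{-j(i)}y_i+\sum_{i\in H}y_i,\qquad \psi(x')=\sum_{i\le N}\nu^{1-j(i)}y_i .$$

Given $x$, the hidden values are exchangeable with known sum. Conditioning therefore replaces their coefficients in $\psi(x')$ by the average $(1-\theta)\nu^{1-q}+\theta\nu^{-q}=\nu$.

These eigenvalues are roots of unity when $\theta=0$. They do not by themselves determine the least loss, since $\mathcal K$ need not be normal and the encoder need not be linear.

## 3 Theoretical Analysis of Spurious Invariants

### 3.1 Noisy Regimes and Invariant Observables

**Assumption 3.1 (Noisy Data).** The sequence $s$ has an almost everywhere positive density, $y$ is its standardization, and $\Delta\ge3$.

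This covers every mixture of Gaussian ARMA regimes.

Suppose that $\Delta\mid n$. Cut $y$ into $q$ consecutive blocks of length $\Delta$, and let $a_j$ and $b_j$ be the averages of $y_i$ and $y_i^2$ over block $j$. Since $\sum a_j=0$ and $\sum b_j=q$, the context determines the full list

$$T(x)=\big((a_1,b_1),\dots,(a_q,b_q)\big).$$

The same function applied to the target recovers the statistics of the first block and lists them last. With $\Gamma$ the cyclic shift, every standardized sequence therefore satisfies

$$T(x')=\Gamma\,T(x).\tag{1}$$

**Theorem 3.2 (All Zero-Loss Solutions).** Let Assumption 3.1 hold, and let $f$ and $g$ be measurable.

(a) If $\Delta\nmid n$ and $L(f,g)=0$, then $f(x)$ is almost surely constant.

(b) If $\Delta\mid n$, then $L(f,g)=0$ if and only if there is a measurable $\varphi$ such that, almost surely, $f(x)=\varphi(T(x))$ and $\varphi(\Gamma T(x))=g(\varphi(T(x)))$. In that case $g^q(f(x))=f(x)$ almost surely.

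In particular, when $\Delta\mid n$, the zero-loss encoders for $M=I$ are exactly the cyclically invariant functions of $T$.

*Proof Intuition.* The encoder cannot see rotations of the hidden block. Zero loss carries this invariance to every translate of that block by a multiple of $\Delta$, modulo $N$. If the translates tile $[N]$, the block statistics survive. If they overlap, only constants do. See Appendix A.2.

### 3.2 JEPA Loss Minimization on Pure Noise

The quantitative theory applies to many normalizations.

**Assumption 3.3 (Normalized Noise).** The vector $y$ is exchangeable. For some real function $\phi$, the sum $\sum_i\phi(y_i)$ is almost surely constant and $0<\operatorname{Var}\phi(y_1)<\infty$.

For any continuous i.i.d. noise, this holds after standardization or rank normalization with $\phi(u)=u$. It holds after min–max scaling with $\phi(u)=\mathbf 1\{u=1\}$, and after median centering with $\phi=\operatorname{sign}$.

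**Lemma 3.4 (A Phase Observable).** Under Assumption 3.3, let $h_i=e^{2\pi\mathrm i\,j(i)/q_i}$ and $Z=\sum_i h_i\phi(y_i)$. Then $Z$ is a function of the context and $\mathbb E[Z\mid\mathrm{hist}(y)]=0$. Let $Z'$ be the same function of the target. For some $\omega\in\mathbb C$ with $|\omega|^2=1-\lambda$,

$$\frac{\mathbb E|Z'-\omega Z|^2}{\mathbb E|Z|^2}=\lambda:=\theta(1-\theta)\frac{q(q+1)}{(q+\theta)^2}\cdot4\sin^2\frac{\pi}{q(q+1)}\le4\pi^2\Lambda .$$

*Proof.* We have $h_i=1$ on $H$, so $Z$ is a constant plus $\sum_{i\le n}(h_i-1)\phi(y_i)$. Evaluating this on the target gives $Z'=\sum_i e^{-2\pi\mathrm i/q_i}h_i\phi(y_i)$.

The coefficients of $Z$ and $Z'$ sum to zero on each strand. For any zero-sum vector $c$, exchangeability shows that $\sum c_i\phi(y_i)$ has conditional mean zero given the histogram, and that its second moment is a fixed positive multiple of $\sum|c_i|^2$.

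The ratio is therefore the average of $|e^{-2\pi\mathrm i/q_i}-\omega|^2$ over $i$. Take $\omega$ to be the average of $e^{-2\pi\mathrm i/q_i}$. The long strands contain a fraction $\theta(q+1)/(q+\theta)$ of the points, which gives the formula. ∎

The next theorem shows that no encoder improves on this order of magnitude.

**Theorem 3.5 (Fourth-Power Law).** Take infima over all $k$, all square-integrable encoders with nonzero denominator, and all 1-Lipschitz predictors.

(a) Under Assumption 3.3,

$$\tfrac12\Lambda\le\inf\frac{L(f,g)}{V_{\rm ord}(f)}\le4\pi^2\Lambda .$$

(b) There is an absolute constant $c>0$ such that, for standardized Gaussian white noise with $\Delta\ge3$,

$$c\Lambda\le\inf\frac{L(f,g)}{V(f)}\le4\pi^2\Lambda .$$

For whitened encoders, both lower bounds hold for linear predictors of any norm.

*Proof Intuition.* Over $2q$ steps, the translates of the hidden block form two layers offset by $\rho$. An encoder with loss $\varepsilon^2$ is invariant under both layers up to error $O(q\varepsilon)$. Alternately shuffling the layers has spectral gap at least of order $\theta(1-\theta)/q^2$. Hence $q^2\varepsilon^2\gtrsim\theta(1-\theta)/q^2$ at unit variance. See Appendix A.3.

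For linear predictors, the constant in Lemma 3.4 is also optimal.

**Theorem 3.6 (Sharp Constants).** Let $q\to\infty$, with $\Delta$ varying arbitrarily and $\theta$ in a compact subset of $(0,1)$.

(a) Under Assumption 3.3, the infimum of $L(f,M)/V_{\rm ord}(f)$ over all $k$, all $f$ and all orthogonal $M$ is $(4\pi^2+o(1))\Lambda$.

(b) For standardized Gaussian white noise with $\Delta\ge3$,

$$\inf_{k,\,f,\ M\text{ orthogonal}}\frac{L(f,M)}{V(f)}=(4\pi^2+o(1))\Lambda,\qquad \inf_{k,\,f}\frac{L(f,I)}{V(f)}=(8\pi^2+o(1))\Lambda .$$

The encoders $Z$ and $|Z|^2$ attain these values asymptotically.

(c) In the setting of (b), fix $k$. Every whitened $f$ and every matrix $M$ satisfy $L(f,M)\ge(4\pi^2-o(1))k\Lambda$. This is asymptotically attained for $k=2$.

*Proof Intuition.* Passing from context to target can be represented by cycling every strand. This permutation has order $q(q+1)$, so its eigenvalues are about $2\pi/q^2$ apart. A low-loss encoder can place at most a fraction $\max(\theta,1-\theta)+o(1)$ of its variance on one eigenvalue. On the eigenvalue $1$, the bound is $\theta^2+(1-\theta)^2+o(1)$. These two limits give the two constants. See Appendix A.4.

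### 3.3 Implication for Latent Space Clustering

**Corollary 3.7 (Clusters Without Regimes).** Let $\Delta\mid n$, and let the data be a mixture of $r$ regimes, each satisfying Assumption 3.1.

(a) For every $K$, some encoder with $L(f,I)=0$ takes $K$ equally likely one-hot values and is independent of the regime. Moreover, every probability law on $\mathbb R^k$ is the law of $f(x)$ for some encoder with $L(f,I)=0$.

(b) Consider two centered stationary Gaussian regimes with positive spectral densities and distinct, absolutely summable autocorrelations $\gamma_1,\gamma_2$. Fix $q$ and let $\Delta\to\infty$. The total variation distance between the two laws of $x$ tends to $1$. For any sequence of zero-loss solutions, the distance between the two laws of $f(x)$ has upper limit less than $1$. It tends to $0$ if

$$\sum_{m\in\mathbb Z}\gamma_1(m)=\sum_{m\in\mathbb Z}\gamma_2(m)\quad\text{and}\quad\sum_{m\in\mathbb Z}\gamma_1(m)^2=\sum_{m\in\mathbb Z}\gamma_2(m)^2 .$$

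The proof is in Appendix A.5. By (a), the minimum loss remains zero under any constraint on the law of the embedding, including whitening and exact Gaussianity. Part (b) then applies to every global minimizer. For example, the regimes $\xi_t+0.7\xi_{t-1}$ and $\xi_t+0.7\xi_{t-2}$, with $\xi$ Gaussian white noise, become perfectly distinguishable from the window. They become indistinguishable from every optimal embedding.

## 4 Application to the Original Benchmark

The configuration of Ruiz-Morales et al. has $n=768$ and $\Delta=256$, so $q=4$ and $\theta=0$. The linear feature $a_1+a_3$ becomes $a_2+a_4=-(a_1+a_3)$ on the target. Thus

$$f(x)=|a_1+a_3|$$

is an exact invariant for every input signal, and two ReLU units compute it. The linear feature $(a_1-a_3,\,a_2-a_4)$ rotates by exactly a quarter turn. It is a zero-loss solution that no change of basis converts into one with $M=I$.

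Zero loss on a mixture implies zero loss on each component. By Theorem 3.2, on the benchmark's five AR, MA and ARMA regimes, every zero-loss encoder is a function of the six free coordinates of $T$. This does not contradict the theorem of Ruiz-Morales et al., whose disjoint-support hypothesis these regimes do not satisfy.

Changing the window length removes the exact solutions but leaves good approximate ones. For $\Delta=256$ and every $768\le n<1024$, Lemma 3.4 gives relative loss at most $\sin^2(\pi/20)<0.025$ on normalized noise. For $n=769$ it gives less than $0.0005$.

## 5 Discussion

The effect comes from sharing one normalization between two windows. Suppose instead that the noise is i.i.d. and each window is left raw or normalized by its own statistics. Embeddings $J=\lceil n/\Delta\rceil$ horizons apart are then independent. Iterating a 1-Lipschitz predictor $J$ times predicts one from the other with root mean square error at most $J\sqrt{L(f,g)}$. Hence

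$$L(f,g)\ge V(f)/\lceil n/\Delta\rceil^2 .$$

Normalizing each window separately therefore removes the effect.

Our results have several limits. They concern population optima of the idealized loss. We ran no experiments and do not claim that training finds these solutions. The two windows must together cover the normalized sequence. For non-Gaussian noise, the lower bounds control $V_{\rm ord}$ and leave open how predictable features of the histogram are. The sharp constant for nonlinear predictors also remains open.

## 6 Conclusion

Per-sequence normalization changes the Koopman operator that a JEPA sees. When the horizon divides the window length, standardization creates infinitely many invariants, and on noisy data block statistics account for every exact solution. Otherwise the least loss on Gaussian white noise has order $\theta(1-\theta)(\Delta/n)^4$. With this preprocessing, low loss, an identity predictor and tight clusters can all occur without any dynamical regimes.

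## A Detailed Proofs for Section 3

Several tools are adapted from work on Markov chains. The chain in Lemma A.1 is a block analogue of the Rudvalis shuffle, for which Wilson (2003) used complex phase observables. Lemma A.2 combines path coupling (Bubley and Dyer 1997) with monotonicity as in Wilson (2004). For general reductions of spectral gaps to few particles, see Caputo et al. (2010, 2026). Lemma A.3(a) follows the induction of Carlen et al. (2003), and Lemma A.6 uses a coupling in the spirit of Oliveira (2009).

### A.1 Averaging over Blocks

Put $F(y)=f(y_1,\dots,y_n)$ and $(Ry)_i=y_{i+\Delta}$, with indices modulo $N$. Then $f(x')=F(Ry)$. Let $B_j=H+j\Delta$ modulo $N$. The function $F\circ R^j$ does not depend on the coordinates in $B_j$. Define two layers, each consisting of disjoint intervals:

$$\mathcal B=\{B_1,\dots,B_q\},\qquad \mathcal B'=\{B_{1-q},\dots,B_0\}=\{B_1+\rho,\dots,B_q+\rho\}.$$

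The layer $\mathcal B$ covers $[q\Delta]$. Call the last $\rho$ points of $[N]$ the *tail*.

For $B\subset[N]$, let $P_B$ average a function over permutations of the coordinates in $B$. Let $A_B$ average over the larger group $G_B$ of orthogonal maps that fix the all-ones vector and every coordinate outside $B$. A family of disjoint sets in the subscript denotes the product of these commuting operators. Write $S=P_{[N]}$.

For exchangeable $y$, each $P_B$ is an orthogonal projection on $L^2$, and $V_{\rm ord}(f)=\|F-SF\|^2$. We use $A_B$ only with the uniform law on $\mathbb S$ and $\Delta\ge3$. There it is conditional expectation given the coordinates outside $B$. Under that conditioning, the coordinates in $B$ are a shifted and scaled copy of a uniform standardized vector of length $|B|$. The letter $Q$ stands for either $P$ or $A$.

**Lemma A.1.** Let $v$ be a vector-valued $L^2$ function with $Q_Hv=v$. Let $g$ be 1-Lipschitz, and put $\varepsilon=\|v\circ R-g\circ v\|$ and $v_j=v\circ R^j$. Then

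$$\|v_q\|^2-\|Q_{\mathcal B'}Q_{\mathcal B}v_q\|^2\le4q^2\varepsilon^2 .$$

In particular, $\|v_q-Q_{\mathcal B}v_q\|$ and $\|v_q-Q_{\mathcal B'}v_q\|$ are at most $3q\varepsilon$.

*Proof.* Let $Y_{1-q}$ have the law of $y$. For $1-q\le j\le q$, obtain $Y_{j+1}$ from $Y_j$ by applying an independent uniform element of the group defining $Q_{B_j}$. Each $Y_j$ has the law of $y$.

Put $z_j=v_j(Y_j)=v_j(Y_{j+1})$. Then $z_{j+1}-g(z_j)=(v_{j+1}-g\circ v_j)(Y_{j+1})$ has $L^2$ norm $\varepsilon$. By the Lipschitz bound,

$$\|z_q-g^{2q-1}(z_{1-q})\|\le2q\varepsilon .$$

The best predictor of $z_q$ from $Y_{1-q}$ is $(Q_{\mathcal B'}Q_{\mathcal B}v_q)(Y_{1-q})$. Its mean square error is the left side of the claimed inequality. That quantity also equals

$$\|v_q-Q_{\mathcal B}v_q\|^2+\|Q_{\mathcal B}v_q-Q_{\mathcal B'}Q_{\mathcal B}v_q\|^2,$$

which gives the last assertion. ∎

A *$t$-interval* is a union of $t\ge2$ consecutive blocks of $\mathcal B$, together with the tail if it contains $B_q$.

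**Lemma A.2.** Let $\rho>0$ and let $I$ be a $t$-interval. Let $P$ and $P'$ be the permutation averages over the blocks of $\mathcal B$ and $\mathcal B'$ contained in $I$. Then

$$\|v\|^2-\|P'Pv\|^2\ge\frac{2\theta(1-\theta)}{t^2}\,\|v-P_Iv\|^2 .$$

*Proof.* Let $p,p'$ be the corresponding block averages on $\mathbb R^I$. Take a zero-sum vector $h=ph$, with values $u_1,\dots,u_t$ on the blocks. The quantity $\|h\|^2-\|p'h\|^2$ is the sum of squared deviations within the blocks of $\mathcal B'$ in $I$. It is therefore at least

$$\Delta\theta(1-\theta)\sum_{j<t}(u_{j+1}-u_j)^2+(1-\theta)\sum_{i\in I\cap\rm tail}(h_i-u_t)^2 .$$

By Cauchy–Schwarz,

$$\|h\|^2\le\sum_{i\in I}(h_i-u_t)^2\le\frac{\Delta t^2}{2}\sum_{j<t}(u_{j+1}-u_j)^2+\sum_{i\in I\cap\rm tail}(h_i-u_t)^2 .$$

So $pp'p$ has norm at most $\mu_0=1-2\theta(1-\theta)/t^2$ on zero-sum vectors.

It suffices to prove the same bound for $PP'P$ in each nontrivial irreducible representation of the permutations of $I$. Let $w$ be a unit eigenvector with eigenvalue $\mu$, and let $\tau_{ij}$ denote a transposition. Say that $h$ *dominates* $w$ if $\|w-\tau_{ij}w\|\le h_j-h_i$ for all $i<j$.

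If $h$ dominates $w$, then $ph$ dominates $Pw$. Indeed, when $i,j$ lie in one block, both sides vanish. Otherwise every permutation $\sigma$ in the average preserves their order, because blocks are intervals. Hence

$$\|(1-\tau_{ij})Pw\|\le\mathbb E_\sigma\|(1-\tau_{\sigma i,\sigma j})w\|\le(ph)_j-(ph)_i .$$

The same holds for $P'$. Starting from $h_i=2i$ and iterating $m$ times gives $\mu^m\|w-\tau_{ij}w\|=O(\mu_0^m)$. Some transposition moves $w$, so $\mu\le\mu_0$. ∎

**Lemma A.3.** There are absolute constants $\kappa>0$ and $\gamma<1$ such that every permutation-invariant $v\in L^2(\mathbb S)$ with mean zero satisfies:

(a) $\|v-A_Bv\|^2\ge\kappa\frac{|B|}{N}\|v\|^2$ whenever $|B|\ge3$;

(b) $\|A_{\mathcal B}v\|\le\gamma\|v\|$.

*Proof.* We may take $v$ real.

(a) Let $N\ge4$ and write $\mathbb E[v\mid y_i]=\psi(y_i)$. The coordinates $y_1,y_2$ are linear functionals on the sphere whose directions have inner product $\alpha=-1/(N-1)$. Expand $\psi(y_1)=\sum_{d\ge1}\psi_d$ in spherical harmonics. The Funk–Hecke formula and Laplace's integral for normalized Gegenbauer polynomials give

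$$\mathbb E\,\psi(y_1)\psi(y_2)=\sum_{d\ge1}c_d\|\psi_d\|^2,\qquad c_d=\mathbb E\big(\alpha+\mathrm i\sqrt{1-\alpha^2}\,X\big)^d ,$$

where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{N-2}$. We have $c_1=c_2=\alpha<0$. For $d\ge3$,

$$|c_d|\le\kappa_N:=\mathbb E\big(\alpha^2+(1-\alpha^2)X^2\big)^{3/2}.$$

Here $\kappa_N<1$ and $\kappa_N=O(N^{-3/2})$. Therefore

$$\|\psi\|^2=\Big\langle v,\frac1N\sum_i\psi(y_i)\Big\rangle\le\|v\|\,\|\psi\|\sqrt{\frac{1+(N-1)\kappa_N}{N}},$$

and so $\|v-A_{[N-1]}v\|^2\ge\frac{N-1}{N}(1-\kappa_N)\|v\|^2$. Applied conditionally on $y_{j+1},\dots,y_N$, this gives

$$\|v-A_{[j-1]}v\|^2\ge\frac{j-1}{j}(1-\kappa_j)\|v-A_{[j]}v\|^2\qquad(j\ge4).$$

Multiply over $|B|<j\le N$ and take $\kappa=\prod_{j\ge4}(1-\kappa_j)>0$.

(b) Put $w_j=A_{B_1}\cdots A_{B_j}v$, with $w_0=v$, and

$$\eta^2=\|v\|^2-\|w_q\|^2=\sum_{0\le j<q}\|w_j-w_{j+1}\|^2 .$$

The function $w_j$ is symmetric in the coordinates $C_j=\{j\Delta+1,\dots,N\}$. Applying (a) conditionally gives

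$$\|w_j-w_{j+1}\|^2\ge\kappa\frac{\Delta}{N}\|w_j-A_{C_j}w_j\|^2 .$$

At least $N/(2\Delta)$ indices $0\le j<q$ satisfy $j\Delta\le N/2$. For one of them, $\|w_j-A_{C_j}w_j\|^2\le2\eta^2/\kappa$. Since $\|v-w_j\|\le\eta$, a second use of (a) yields

$$\sqrt{\kappa/2}\,\|v\|\le\|v-A_{C_j}v\|\le\big(1+\sqrt{2/\kappa}\big)\eta .$$

Thus $\eta$ is at least an absolute multiple of $\|v\|$. ∎

**Lemma A.4.** Let $\rho>0$, let $I$ be a $t$-interval, and put $\eta=\|v-Q_{\mathcal B}v\|+\|v-Q_{\mathcal B'}v\|$. For an absolute constant $C$,

$$\|v-Q_Iv\|\le\frac{Ct\eta}{\sqrt{\theta(1-\theta)}} .$$

*Proof.* In the notation of Lemma A.2, $\|v-Pv\|+\|v-P'v\|\le\eta$. Hence

$$\|v\|^2-\|P'Pv\|^2=\|v-Pv\|^2+\|(1-P')Pv\|^2\le2\eta^2 .$$

Lemma A.2 gives $\|v-P_Iv\|\le t\eta/\sqrt{\theta(1-\theta)}$, which settles $Q=P$.

For $Q=A$, put $w=v-A_Iv$, and let $A$ average over the groups of the blocks of $\mathcal B$ in $I$. Apply Lemma A.3(b) conditionally on the coordinates outside $I$ and take adjoints. This gives $\|P_IAw\|\le\gamma\|w\|$. Also $\|w-Aw\|\le\eta$ and $w-P_Iw=v-P_Iv$. Therefore $\|w\|\le\|v-P_Iv\|+\eta+\gamma\|w\|$. ∎

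### A.2 Proof of Theorem 3.2

By polar coordinates, the law of $y$ is equivalent to the uniform law on $\mathbb S$. We work with the uniform law, which $R$ preserves.

Zero loss means $F\circ R=g\circ F$ almost everywhere. Since $R^N$ is the identity, $F=g^{N-j}\circ F\circ R^j$ for $0\le j\le N$. Thus $F$ is almost everywhere invariant under each $G_{B_j}$. Let $v$ be any coordinate of $F$ composed with $\arctan$, so that $v\in L^2$.

(a) If $\rho>0$, every pair $\{i,i+1\}\subset[N]$ lies in a block of $\mathcal B$ or $\mathcal B'$. So $v$ is invariant under all permutations. Since $A_Hv=v$, Lemma A.3(a) gives $v=\mathbb Ev$.

(b) If $\rho=0$, then $v=A_{\mathcal B}v$. The orbits of $\prod_jG_{B_j}$ are the level sets of $T$, so $F$ is almost everywhere a measurable function $\varphi$ of $T$. By (1), zero loss is then equivalent to $\varphi\circ\Gamma=g\circ\varphi$ almost everywhere. The converse also follows from (1). Finally, $R^q$ is the identity, so $g^q\circ F=F$. ∎

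### A.3 Proof of Theorem 3.5

The upper bounds follow from Lemma 3.4, identifying $\mathbb C$ with $\mathbb R^2$. For the lower bounds, assume $\rho>0$ and put $\varepsilon^2=L(f,g)$. Composition with $R^q$ preserves both $\|F-SF\|$ and $\|F-\mathbb EF\|$.

For (a), Lemmas A.1 and A.2 with $I=[N]$ give

$$4q^2\varepsilon^2\ge\frac{2\theta(1-\theta)}{q^2}V_{\rm ord}(f).$$

For (b), Lemmas A.1 and A.4 with $Q=A$ and $I=[N]$ give

$$\sqrt{V(f)}\le\frac{6Cq^2\varepsilon}{\sqrt{\theta(1-\theta)}} .$$

If $f(x)$ is whitened, so is $f(x')$ by exchangeability. The best linear predictor is then $\mathbb E[f(x')f(x)^\top]$, which is a contraction. ∎

### A.4 Proof of Theorem 3.6

Let $U$ be composition with the coordinate permutation that cycles every strand by one step, in the direction of $R$. This permutation differs from $R$ only by a rearrangement of the positions in $H$. Hence $Uv=v\circ R$ whenever $P_Hv=v$. Also $U^{q(q+1)}=1$, and $U^q$ fixes the short strands while cycling each long strand by one step backward. Put

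$$\beta_1=\max(\theta,1-\theta),\qquad\beta_2=\theta^2+(1-\theta)^2,$$

so that $\tfrac12\le\beta_2\le\beta_1$.

Fix a prime $\ell\ge5$. Partition $[N]$ into consecutive $t$-intervals $\mathcal I=\{I_b\}_{b\in\mathbb Z_\ell}$, each with $|t-q/\ell|<1$. In the next two lemmas, $q\to\infty$ with $\ell$ fixed.

**Lemma A.5.** Let $w$ be a unit eigenvector of $U$ in a nontrivial irreducible representation of the symmetric group $\mathfrak S_N$. Then $\|P_{\mathcal I}w\|^2\le\beta_1+o(1)$. If $Uw=w$, then $\|P_{\mathcal I}w\|^2\le\beta_2+o(1)$. Both bounds are uniform in $w$ and the representation.

*Proof.* For $0\le u<\ell$, move the points of every long strand forward cyclically by $\lfloor uq/\ell\rfloor$ places. Let $\mathcal I^u$ be the image of $\mathcal I$, and write $P_u=P_{\mathcal I^u}$. Each $P_u$ is conjugate to $P_{\mathcal I}$ by a power of $U$, so

$$\|P_{\mathcal I}w\|^2=\langle w,\bar Pw\rangle,\qquad\bar P=\frac1\ell\sum_uP_u .$$

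Up to $o(N)$ points, block $b$ of $\mathcal I^u$ consists of the short-strand points of $I_b$ and the long-strand points of $I_{b+u}$.

Define the *depth* $d\ge1$ of the representation as $N$ minus the length of the first row of its Young diagram. We use two consequences of Young's rule:

- The representation occurs in the functions on injective $d$-tuples, but not in those on injective $(d-1)$-tuples.
- If $D\le\min(d,N/2)$, it contains a nonzero vector that changes sign under each of $D$ disjoint transpositions.

*Bounded depth.* Realize $w$ as a function on injective $d$-tuples and extend it by zero. By the first fact, it sums to zero in each argument. Let $p_u$ be block averaging for $\mathcal I^u$ on $\mathbb C^N$, minus the projection onto constants. For each list of $d$ blocks, the fraction of tuples that are injective tends to one. Hence

$$\|P_uw\|^2=(1+o(1))\,\langle w,p_u^{\otimes d}w\rangle .$$

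Let $e_b,e'_b$ be the unit-norm indicators of the short-strand and long-strand parts of $I_b$. Let $\hat e_j,\hat e'_j$ be their unitary Fourier transforms over $\mathbb Z_\ell$. In operator norm,

$$p_u=\sum_{j\ne0}\psi_{j,u}\psi_{j,u}^*+o(1),\qquad\psi_{j,u}=\sqrt{1-\theta}\,\hat e_j+\sqrt\theta\,e^{2\pi\mathrm i ju/\ell}\,\hat e'_j .$$

Averaging over $u$ removes the cross terms. So $\ell^{-1}\sum_up_u$ has norm $\beta_1+o(1)$, which proves the first bound for $d=1$.

For two factors, write $\psi_{j,u}\otimes\psi_{j',u}=\sum_m e^{2\pi\mathrm i mu/\ell}\chi_m$. The vectors $\chi_m$ are orthogonal and

$$\|\chi_m\|^2=\Pr(j\xi+j'\xi'\equiv m\bmod\ell),$$

where $\xi,\xi'$ are independent Bernoulli$(\theta)$ variables. The average over $u$ of the corresponding projections is $\sum_m\chi_m\chi_m^*$, and different pairs $(j,j')$ act on orthogonal subspaces.

Since $j,j'\ne0$, the only possible coincidences among $0,j,j',j+j'$ are $j=j'$ and $j+j'=0$. Every probability above is therefore at most $\max(\beta_2,2\theta(1-\theta))=\beta_2$. As $p_u^{\otimes d}\preceq p_u^{\otimes2}\otimes1$, we obtain $\langle w,\bar Pw\rangle\le\beta_2+o(1)$ for each fixed $d\ge2$.

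If $d=1$ and $Uw=w$, then $w$ is a zero-sum vector that is constant on each strand. Each $I_b$ contains a fraction $1/\ell$ of every strand, up to $O(1)$ points. Cauchy–Schwarz gives $\sum_{i\in I_b}w_i=O(\sqrt{\Delta/q})$, so $\|P_{\mathcal I}w\|=O(1/q)$.

*Large depth.* Let $d\ge D$, where $D$ is a constant to be chosen. For a list $\mathbf i$ of $D$ disjoint pairs, put

$$a(\mathbf i,v)=\Big\|\prod_{\{i,j\}\in\mathbf i}(1-\tau_{ij})\,v\Big\|,\qquad|v|_*=\max_{\mathbf i}a(\mathbf i,v).$$

The kernel of $|\cdot|_*$ is a subrepresentation. It is proper by the second fact, so it is zero.

If some pair of $\mathbf i$ lies in one block of $\mathcal I^u$, then $a(\mathbf i,P_uv)=0$. In all cases, $a(\mathbf i,P_uv)\le\mathbb E_\sigma\,a(\sigma\mathbf i,v)$, where $\sigma$ shuffles each block uniformly.

Fix $u\ne u'$, and let $v$ be an eigenvector of $P_uP_{u'}P_u$ with eigenvalue $\mu>0$. Apply these two rules to $(P_uP_{u'})^\ell P_uv=\mu^\ell v$. They bound $\mu^\ell$ by the largest probability, over starting lists, that no pair ever shares a block during these shuffles.

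As $N\to\infty$, the block itineraries of the $2D$ points become independent in total variation, uniformly in the start. In one round of two shuffles, a block label changes by $0$ or $\pm(u-u')$, each with probability at least $\theta(1-\theta)-o(1)$. Since $\ell$ is prime, a given pair shares a block after $\ell$ rounds with probability at least $\pi_0-o(1)$, where $\pi_0=(\theta(1-\theta))^{2\ell}$. Thus $\mu^\ell\le(1-\pi_0)^D+o(1)$.

Choose $D$ so that, for all large $q$, this forces $\|P_uP_{u'}\|\le1/\ell$ whenever $u\ne u'$. The norm of $\sum_uP_u$ is at most that of the matrix $(\|P_uP_{u'}\|)_{u,u'}$, which is at most $2$. Hence $\|\bar P\|\le2/\ell\le\beta_2$. ∎

**Lemma A.6.** On mean-zero functions in $L^2(\mathbb S)$, we have $\|SA_{\mathcal I}\|\to0$.

*Proof.* Write $A=A_{\mathcal I}$. The positive operator $ASA$ preserves each space of spherical harmonics. It suffices to bound $\mu>0$ when $ASw=\mu w$ for a nonconstant polynomial $w=Aw$.

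Let $m_b,\sigma_b$ be the mean and standard deviation of $y$ on $I_b$. For large $q$, both are at most $\sqrt{2\ell}$ in absolute value. Define

$$\operatorname{dist}(y,\tilde y)^2=\sum_b\frac{|I_b|}{N}\Big[(m_b-\tilde m_b)^2+(\sigma_b-\tilde\sigma_b)^2\Big].$$

This is the minimum of $|y-O\tilde y|^2/N$ over $O\in\prod_bG_{I_b}$. So $w$ has a finite, nonzero optimal Lipschitz constant for this distance.

Given $y,\tilde y$ at distance $d_0>0$, take independent uniform standardized vectors $X^b$ on the blocks. Put $Y=m_b+\sigma_bX^b$ and $\tilde Y=\tilde m_b+\tilde\sigma_bX^b$ on $I_b$. Apply one uniform permutation to both vectors, obtaining $W$ and $\tilde W$. Then

$$\mu\,(w(y)-w(\tilde y))=\mathbb E[w(W)-w(\tilde W)].$$

It is enough to show that $\mathbb E\operatorname{dist}(W,\tilde W)=O(d_0/\sqrt N)$, uniformly in $y,\tilde y$.

The arrays $Y_i-\tilde Y_i$ and $Y_i^2-\tilde Y_i^2$ each sum to zero. Their expected mean squares are $O(d_0^2)$, because $\mathbb E(X_i^b)^4\le3$. After permutation, each block is a uniform sample of about $N/\ell$ entries. Hence the block means of $W$ and $\tilde W$ differ by $O(d_0/\sqrt N)$ in $L^2$. So do their block second moments, and therefore their block variances.

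Apply the same sampling estimate to $Y_i$ and $Y_i^2-1$. With probability $1-O(1/N)$, every block of $W$ has standard deviation at least $1/2$. On this event, differences of standard deviations are at most twice the differences of variances. Off this event, use $\operatorname{dist}(W,\tilde W)\le|Y-\tilde Y|/\sqrt N=d_0$. Thus $\mu=O(N^{-1/2})$. ∎

**Lower bounds for exchangeable data.** Replacing $F$ by $F-SF$ does not increase $\|F\circ R-MF\|$, and it preserves invariance under $P_H$. Diagonalize the orthogonal matrix $M$ over $\mathbb C$. It then suffices to bound

$$\varepsilon=\|v\circ R-\omega v\|$$

for a complex scalar function with $\|v\|=1$, $P_Hv=v$ and $Sv=0$, where $|\omega|=1$. We may assume $\varepsilon^2\le8\pi^2\Lambda$.

Since $\|v\circ R^q-\omega^qv\|\le q\varepsilon$, Lemma A.1 shows that $\eta\le8q\varepsilon$ in Lemma A.4. That lemma gives $\|v-P_{I_b}v\|\le C'/\ell$ for large $q$, with $C'$ absolute. The projections $P_{I_b}$ commute, so

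$$\|v-P_{\mathcal I}v\|^2\le\sum_b\|v-P_{I_b}v\|^2\le C'^2/\ell .\tag{2}$$

Let $\Pi_\zeta$ be the eigenprojections of $U$. Both $\Pi_\zeta$ and $P_{\mathcal I}$ lie in the group algebra of $\mathfrak S_N$. Lemma A.5 therefore bounds $\|\Pi_\zeta P_{\mathcal I}\|=\|P_{\mathcal I}\Pi_\zeta\|$ on $\ker S$. Combine this with (2), and let first $q$ and then $\ell$ tend to infinity. We obtain

$$\max_\zeta\|\Pi_\zeta v\|^2\le\beta_1+o(1),\qquad\|\Pi_1v\|^2\le\beta_2+o(1).$$

Now $\varepsilon^2=\sum_\zeta|\zeta-\omega|^2\|\Pi_\zeta v\|^2$, and distinct eigenvalues are at least $\delta=2\sin\frac{\pi}{q(q+1)}$ apart. If $\omega=1$, this gives

$$\varepsilon^2\ge(1-\beta_2-o(1))\delta^2=(8\pi^2-o(1))\Lambda .$$

For general $\omega$, let the nearest eigenvalue be at distance $a$. All others are at distance at least $\max(a,\delta-a)$. The nearest carries weight at most $\beta=\beta_1+o(1)$, so

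$$\varepsilon^2\ge\beta a^2+(1-\beta)\max(a,\delta-a)^2\ge\beta(1-\beta)\delta^2=(4\pi^2-o(1))\Lambda .$$

**Lower bounds for Gaussian data.** Center $F$ and diagonalize $M$ as before. Now $\|v\|=1$, $\mathbb Ev=0$ and $A_Hv=v$, and we may again assume $\varepsilon^2\le8\pi^2\Lambda$. The derivation of (2) holds with $A$ in place of $P$. By Lemma A.6, $\|Sv\|\le o(1)+C'/\sqrt\ell$ for each fixed $\ell$. Hence $\|Sv\|\to0$. Applying the exchangeable bounds to $v-Sv$ proves the lower bounds in (b).

For (c), let $\sigma_1,\dots,\sigma_k\le1$ be the singular values of $\mathbb E[f(x')f(x)^\top]$. The best linear predictor has loss $\sum(1-\sigma_j^2)$, and the best orthogonal predictor has loss $2\sum(1-\sigma_j)$. When the first tends to zero, the two are asymptotically equal. So (b) implies the lower bound in (c).

**Upper bounds.** In Lemma 3.4, replacing $\omega$ by $\omega/|\omega|$ gives relative loss

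$$2(1-\sqrt{1-\lambda})=(4\pi^2+o(1))\Lambda .$$

For $q\ge3$, the numbers $h_i^2$ sum to zero on each strand. So a multiple of $(\operatorname{Re}Z,\operatorname{Im}Z)$ is whitened.

For the identity predictor, write $y=\sqrt N\,G/|G|$, where $G$ is standard Gaussian on the zero-sum hyperplane. With $G$ in place of $y$, the pair $(Z,Z')/\sqrt N$ is circular complex Gaussian, with unit variances and correlation $\omega$. The feature $|Z|^2/N$ then has variance $1$ and loss $2(1-|\omega|^2)=2\lambda$. Since $|G|$ is independent of $y$, returning to $y$ multiplies homogeneous moments of degrees two and four by $1+O(1/N)$. The relative loss is therefore $(8\pi^2+o(1))\Lambda$. ∎

### A.5 Proof of Corollary 3.7

(a) By (1), the statistic $\sum_ja_j^2$ is an exact invariant. It is a nonconstant polynomial on the sphere, so its law is atomless in every regime. By Lyapunov's convexity theorem, finitely many atomless probability measures admit a partition into $K$ sets, each of measure $1/K$ under all of them. Encode the set that contains the statistic. The second assertion holds because an atomless real variable can be mapped measurably to any law on $\mathbb R^k$.

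(b) Sample autocorrelations are consistent and unaffected by standardization, which proves the assertion about $x$.

Rescale both regimes to unit variance. This does not change $y$. By Theorem 3.2, $f(x)$ is, under both regimes, the same function of

$$\Big(\Delta^{-1/2}\sum_{i\in B_j}s_i,\ \ \Delta^{-1/2}\sum_{i\in B_j}(s_i^2-1)\Big)_{j\le q}.$$

For a regime with autocorrelation $\gamma$, summability shows that the covariance matrix tends to a diagonal matrix with positive entries $\sum_m\gamma(m)$ and $2\sum_m\gamma(m)^2$. Each component lies in the first or second Wiener chaos and is asymptotically normal (Breuer and Major 1983).

We use the total variation form of the Peccati–Tudor theorem (Nourdin and Poly 2013). If each component of a vector lies in a fixed Wiener chaos and is asymptotically normal, and the covariance converges to a nonsingular matrix, then the vector converges in total variation to the corresponding Gaussian.

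The two limits are nondegenerate Gaussians, so their total variation distance is less than $1$. They coincide when the two pairs of sums agree. Applying a measurable function cannot increase total variation distance. ∎
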